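\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Nst}{N_{\mathrm{st}}}
\newcommand{\hh}{\mathfrak{h}}

\begin{document}

\title[Sharp conditions for steering the Ginzburg-Landau equation]{Sharp conditions for steering the complex Ginzburg-Landau equation with its unstable Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the coefficients for which feedback on the unstable Fourier modes steers every global solution of the complex Ginzburg-Landau equation to any given one, on every smooth bounded domain with Dirichlet conditions. In dimension $n\ge2$, and with complex gains allowed, this is possible exactly when the nonlinearity is monotone or the equation is a rotated gradient flow. For all other coefficients and every $N$, we construct a domain with at most two unstable modes on which two solutions share their first $N$ Fourier modes and stay apart. One of them is also unstable under every dissipative linear feedback of rank $N$ with bounded actuators, whatever the gain. The domain has volume $O(N)$, which is optimal for Fourier-mode feedback when the power satisfies $p<4/n$.
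\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the number of feedback controllers needed to make one solution of the complex Ginzburg-Landau equation (CGLE) follow another. The CGLE governs the amplitude of an extended medium near an oscillatory instability; see \cite{AK} for the physical background.

Put $a=\lambda+i\alpha$, $b=\kappa+i\beta$ and $f(z)=|z|^pz$, where $\lambda,\kappa,p>0$ and $\alpha,\beta\in\R$. Let $\gamma>0$, and let $\Omega\subset\R^n$ be a bounded connected domain with smooth boundary. The target $v$ and the controlled state $u$ satisfy
\begin{align}
v_t-a\Delta v+bf(v)-\gamma v&=0, & v|_{\partial\Omega}&=0,\label{free}\\
u_t-a\Delta u+bf(u)-\gamma u&=-F(u-v), & u|_{\partial\Omega}&=0.\label{closed}
\end{align}
Let $\lambda_1\le\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$, and let $P_N$ be the projection onto the first $N$ eigenfunctions. We write
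\[
\Lambda=\gamma/\lambda,\qquad N_0=\#\{k:\lambda_k\le\Lambda\},
\]
so that $N_0$ counts the unstable or neutral modes of the zero solution. We say that $F$ \emph{steers} if $\|u(t)-v(t)\|_{L^2}\to0$ for all global solutions $v$ and $u$. The least $N$ for which $F=\mu P_N$ steers for some $\mu\in\C$ is denoted by $\Nst$; it is infinite if there is no such $N$.

Feedback laws of this kind were introduced by Azouani and Titi \cite{AT} for a real reaction-diffusion equation. There the required number of controllers has the same order as the number of unstable modes; see also \cite{LT}. For the CGLE, Kalantarova and \"Ozsar{\i} \cite{KO} showed that $N_0$ modes stabilize zero for all values of the coefficients. More recently, Mantzavinos, \"Ozsar{\i} and Y{\i}lmaz \cite{MOY} stabilized zero on an interval from the boundary, again using only the unstable modes.

For a general target, the argument of \cite[Theorem 4.1]{KO} gives $\Nst\le N_0$ under the sector condition
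\begin{equation}\label{M}
\frac{|\beta|}{\kappa}\le\frac{2\sqrt{p+1}}{p}.\tag{M}
\end{equation}
This is the condition for $bf$ to be monotone \cite{OY}. It is natural to ask whether it is an artifact of the energy method. Outside the sector, the standard estimates of the number of degrees of freedom involve the volume of $\Omega$ \cite{GH,Te,Ka}, which can be arbitrarily large while $N_0=1$.

Lower bounds are much less developed, as Kalantarov, Kostianko and Zelik point out in \cite{KKZ}. They also show that a single nonlinear functional can be determining, and that a rank-one feedback can remove many instabilities by pole placement. A lower bound therefore has to specify its class of controllers. Titi and Victor \cite{TV} defeated Fourier-mode feedback using solutions that the observed modes do not see, but their equations are not dissipative. We know of no earlier result separating $\Nst$ from $N_0$ by an unbounded amount for fixed coefficients of the CGLE.

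It turns out that \eqref{M} can be relaxed only by adding the line
\begin{equation}\label{G}
\frac{\alpha}{\lambda}=\frac{\beta}{\kappa},\tag{G}
\end{equation}
on which the equation is a rotated gradient flow. We prove the following.
\begin{enumerate}
\item If \eqref{M} or \eqref{G} holds, then $\Nst\le N_0$ on every domain.
\item If $p<4/n$, then $\Nst\le C\gamma^{n/2}|\Omega|$, with $C=C(n,p,a,b)$.
\item If $n\ge2$ and both conditions fail, then for every $N$ there is a domain with $N_0\le2$, $\gamma^{n/2}|\Omega|\le CN$ and $\Nst>N$.
\item On that domain, one target is unstable under every dissipative linear feedback of rank at most $N$ with bounded actuators.
\end{enumerate}
The main results are (3) and (4). They apply, for example, to the planar cubic equation with $\alpha=0$ as soon as $|\beta|>\sqrt3\,\kappa$.

Our domains consist of rooms joined by small windows. Reducing a parabolic equation on such a domain to an ODE is an idea from the theory of Neumann problems on dumbbells \cite{HV,MJ}. Realizing a prescribed matrix in the low spectrum of a Laplacian goes back to Colin de Verdi\`ere \cite{CdV}. The small rooms act as driven resonators with nonlinear damping. In the cubic case, Yurke and Buks \cite{YB} found that such a resonator can be bistable only if $|\beta|>\sqrt3\,\kappa$, and Lemma \ref{bistable} extends their computation to all $p$. Here there is no external drive. The equation has to generate it from at most two unstable modes, and at a frequency of the right sign. This is the step that fails on the line \eqref{G}.

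\begin{rem}[\emph{Solutions and notation}]
Solutions are mild solutions, continuous in time with values in the space $C_0$ of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. As in \cite{KO}, the positive results concern solutions that are assumed to be global. The existence of the solutions in our counterexamples is proved. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $f'$ for the real derivative of $f$. We use the Gaussian bound
\begin{equation}\label{gauss}
|K_t(x,y)|\le Ct^{-n/2}e^{-c|x-y|^2/t}
\end{equation}
for the Dirichlet kernel of $e^{ta\Delta}$, in which $C$ and $c$ depend only on $n$ and $a$ \cite[Theorem 3.4.8]{Da}.
\end{rem}

\section{Steering with the unstable Fourier modes}
In this section we treat the two cases in which $N_0$ modes are enough. The first is due to \cite{KO}.

\begin{thm}[Steering]\label{positive}
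Let $n\ge1$. If \eqref{M} holds, then $F=\gamma P_{N_0}$ steers. If \eqref{G} holds, then $F=a\Lambda P_{N_0}$ steers.
\end{thm}

\begin{proof}
The operator $B=-\Delta-\Lambda+\Lambda P_{N_0}$ satisfies
\[
B\ge\sigma:=\min\{\lambda_1,\lambda_{N_0+1}-\Lambda\}>0.
\]
We also have the pointwise inequality
\[
\re\big(b\,[f'(z)\zeta]\,\bar\zeta\big)\ge\tfrac12\big((p+2)\kappa-p|b|\big)|z|^p|\zeta|^2,
\]
and $(p+2)\kappa\ge p|b|$ is equivalent to \eqref{M}. In the first case, therefore, $\frac{d}{dt}\|u-v\|^2\le-2\lambda\sigma\|u-v\|^2$.

Now assume \eqref{G}, so that $b=(\kappa/\lambda)a$. Multiply $u$ and $v$ by $e^{i\alpha\Lambda t}$ and keep the same names. Both functions then solve
\[
w_t=-a\big(J'(w)-g(t)\big),\qquad g=\Lambda P_{N_0}v,
\]
where $J(w)=\frac12(Bw,w)+\frac{\kappa}{\lambda(p+2)}\int_\Omega|w|^{p+2}dx$.

The energy $J(v)-\frac\Lambda2\|P_{N_0}v\|^2$ is bounded below, and its time derivative is $-\lambda|a|^{-2}\|v_t\|^2$. Hence $g_t\in L^2(1,\infty;L^2)$.

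Since $J$ is $\sigma$-strongly convex, $J-\re(g(t),\cdot)$ has a unique minimizer $w_*(t)$. The minimum value is $-J^*(g(t))$, where the convex conjugate $J^*$ is $C^1$ and has gradient $w_*(t)$ at $g(t)$. For $w=u$ or $w=v$, set $D=J(w)-\re(g,w)+J^*(g)$. Strong convexity gives
\[
\frac\sigma2\|w-w_*\|^2\le D\le\frac1{2\sigma}\|J'(w)-g\|^2.
\]
Consequently,
\[
D'=-\lambda\|J'(w)-g\|^2-\re(g_t,w-w_*)\le-\lambda\sigma D+\frac{\|g_t\|^2}{2\lambda\sigma^2}.
\]
Thus $D\to0$, and both $u-w_*$ and $v-w_*$ tend to zero in $L^2$.
\end{proof}

\section{Steering with a number of modes proportional to the volume}
In this section the coefficients are arbitrary. The bound below follows from standard local energy estimates. We include it because the examples of Section \ref{main} attain it.

\begin{thm}[Upper bound]\label{upper}
If $n\ge1$ and $p<4/n$, then $\Nst\le C\gamma^{n/2}|\Omega|$, where $C=C(n,p,a,b)$.
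\end{thm}

\begin{proof}
By scaling we may take $\gamma=1$. Test \eqref{free} with $\varrho v$, where $\varrho=e^{-|x-y|}$. Young's inequality gives
\[
\frac12\frac d{dt}\int\varrho|v|^2\le\Big(1+\frac{|a|^2}{4\lambda}\Big)\int\varrho|v|^2-\kappa\int\varrho|v|^{p+2}\le C-\int\varrho|v|^2 .
\]
Hence $\sup_y\int\varrho|v|^2\le C$ after some time $t_0$. By \eqref{gauss} and Duhamel's formula, $h(t)=\|v(t)\|_\infty$ satisfies
\[
h(t)\le Cs^{-n/4}+Cs\max_{[t-s,t]}(h+h^{p+1}),\qquad 0<s\le1,\quad t-s\ge t_0.
\]

Fix $t_1\ge t_0$. Let $A$ be the maximum of $(t-t_1)^{1/p}h(t)$ on $[t_1,t_1+1]$, attained at $t_*$, and put $h_*=h(t_*)\ge A$. Suppose $A\ge1$, and take $s=\theta h_*^{-p}$ with $\theta\le1/2$. Then $s\le(t_*-t_1)/2$, so $h\le2^{1/p}h_*$ on $[t_*-s,t_*]$. It follows that
\[
h_*\le C\theta^{-n/4}h_*^{np/4}+C\theta h_*.
\]
Fixing $\theta$ small and using $np<4$, we get $h_*\le C$. In all cases, then, $h(t_1+1)\le C$.

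Next, $\re\big(b(f(v+z)-f(v))\bar z\big)\ge-C|v|^p|z|^2$ pointwise. Indeed, by homogeneity it suffices to take $|v|=1$. The left side is then positive for large $|z|$, and $f$ is locally Lipschitz.

With $F=KP_N$, $z=u-v$ and $t\ge t_0+1$, we obtain
\[
\frac12\frac d{dt}\|z\|^2\le\big(C_1-\min\{K,\lambda\lambda_{N+1}\}\big)\|z\|^2,\qquad C_1=C_1(n,p,a,b).
\]
Take $K=C_1+1$ and $N=\#\{k:\lambda\lambda_k\le K\}$. The inequality $\lambda_k\ge c_n(k/|\Omega|)^{2/n}$ of \cite{LY} gives $N\le C|\Omega|$.
\end{proof}

\section{Failure of steering for all other coefficients}\label{main}
In this section both \eqref{M} and \eqref{G} fail. A \emph{dissipative controller of rank at most $N$} is an operator
\[
Fz=\sum_{k=1}^N(z,h_k)g_k,\qquad h_k\in L^2(\Omega),\quad g_k\in L^\infty(\Omega),
\]
such that $\re(Fz,z)\ge0$ for all $z$. No bound is imposed on its norm. Any $N$ Fourier modes or any $N$ volume elements, with any positive gain, give such a controller.

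\begin{thm}[Lower bound]\label{lower}
Let $n\ge2$ and $p>0$, and suppose that neither \eqref{M} nor \eqref{G} holds. There is a constant $C_*=C_*(n,p,a,b)$ with the following property. For every $\gamma>0$ and $N\ge1$, there are a smooth bounded connected domain $\Omega$ and two global solutions $v,\tilde v$ of \eqref{free}, periodic in time up to a phase factor, such that:
\begin{enumerate}
\item[(a)] $N_0\le2$ and $\gamma^{n/2}|\Omega|\le C_*N$. If $\beta(\beta\lambda-\alpha\kappa)>0$, then $N_0=1$.
\item[(b)] $P_Nv(t)=P_N\tilde v(t)$ for all $t$, while $\inf_t\|v(t)-\tilde v(t)\|>0$.
\item[(c)] The target $v$ is unstable for \eqref{closed} under every dissipative controller $F$ of rank at most $N$. That is, there is $r=r(F)>0$ such that solutions with $\|u(0)-v(0)\|_\infty$ arbitrarily small satisfy $\|u(t)-v(t)\|\ge r$ at some time.
\end{enumerate}
\end{thm}

By (b), $u=\tilde v$ solves \eqref{closed} with $F=\mu P_{N'}$ for all $\mu\in\C$ and $N'\le N$. Hence $\Nst>N$. The same pair defeats any law, even a nonlinear or dynamic one, that applies no control as long as $P_N(u-v)$ has been zero. Together with Theorems \ref{positive} and \ref{upper}, this proves the following.

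\begin{cor}[Dichotomy]
Fix $n\ge2$, $p$, $a$ and $b$. The following are equivalent:
\begin{enumerate}
\item \eqref{M} or \eqref{G} holds;
\item $\Nst\le N_0$ for all $\Omega$ and $\gamma$;
\item $\Nst$ is bounded by some finite function of $N_0$, for all $\Omega$ and $\gamma$.
\end{enumerate}
If these fail and $p<4/n$, then the largest value of $\Nst$ subject to $N_0\le2$ and $\gamma^{n/2}|\Omega|\le R$ is of exact order $R$ as $R\to\infty$.
\end{cor}

\begin{rem}
On an interval, Theorem \ref{upper} gives $\Nst\le C(N_0+1)$ for $p<4$. So the restriction $n\ge2$ cannot be dropped. Our domains are not convex, and we do not know whether convex examples exist, or whether $N_0=1$ can always be achieved.
\end{rem}

\begin{rem}
In the arXiv version of \cite[Theorem 4.1]{KO}, the hypothesis is printed as $\kappa\ge C_p^{-1}|\beta|$ with $C_p=p/(2\sqrt{p+1})$. The proof there needs $\kappa\ge C_p|\beta|$, which is \eqref{M}. For $p>2+2\sqrt2$ the printed hypothesis is the weaker one, and Theorem \ref{lower} shows that it does not suffice.
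\end{rem}

We turn to the proof. Complex conjugation changes the signs of $\alpha$ and $\beta$, so we may assume $\beta>0$. Our hypotheses become
\begin{equation}\label{hyp}
p^2\beta^2>4(p+1)\kappa^2,\qquad \nu:=\frac{\beta\lambda}{\kappa}-\alpha\ne0.
\end{equation}

\subsection{A finite system of oscillators}
Consider a $C^1$ vector field on $\C^m$ that commutes with phase rotations, and let $\Phi_t$ be its flow. A solution $X$ is a \emph{$(T,\vartheta)$-orbit} if $T>0$ and $e^{i\vartheta}X(t+T)=X(t)$ for all $t$. Its \emph{monodromy} is the real-linear map $\mathcal M=e^{i\vartheta}D\Phi_T(X(0))$. The orbit is \emph{regular} if
\[
\Ran(\mathcal M-I)+\R\,iX(0)+\R\,\dot X(0)=\C^m .
\]
Equivalently, $(Y,\vartheta',T')\mapsto e^{i\vartheta'}\Phi_{T'}(Y)-Y$ is a submersion at $(X(0),\vartheta,T)$. By the implicit function theorem, regular orbits persist as regular orbits, with nearby $T$ and $\vartheta$, under $C^1$-small perturbations.

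Suppose that a regular orbit drives one further equation. Suppose also that this equation has a solution with the same $(T,\vartheta)$, whose monodromy in the driven variable does not have the eigenvalue $1$. The joint monodromy is block triangular, so the joint orbit is regular. We call this \emph{extension}.

A \emph{chain} is a system
\begin{equation}\label{chain}
\dot w_j=-aE_jw_j-bf(w_j)+as_jw_{j-1},\qquad 0\le j\le L,
\end{equation}
with $E_j\in\R\setminus\{0\}$, $s_0=0$, and $s_j>0$ for $j\ge1$. We first produce an almost pure signal of positive frequency.

\begin{lem}\label{signal}
There are $\omega,T>0$ with the following property. For every $\varepsilon_0>0$, some chain has a regular $(T,\omega T)$-orbit such that
\[
\sup_t\big|A^{-1}e^{i\omega t}w_L(t)-1\big|<\varepsilon_0\quad\text{for some }A\in\C\setminus\{0\}.
\]
Exactly one $E_j$ is negative if $\nu>0$, and exactly two are negative if $\nu<0$.
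\end{lem}

\begin{proof}
Take $E_0=-1$ and $w_0=R_0e^{-i\nu t}$, where $R_0^p=\lambda/\kappa$. The modulus obeys $\dot R=\lambda R-\kappa R^{p+1}$, which has $R_0$ as a hyperbolic equilibrium. So $w_0$ is a regular $(T,\nu T)$-orbit for every $T$. If $\nu>0$, we take $L=0$, $\omega=\nu$ and $T=1$.

Let $\nu<0$, so that $\alpha>0$. We create a positive frequency by mixing two negative ones. Take $E_1=-1/3$ and write $w_1=e^{-i\nu t}W$. Then
\[
\dot W=(a/3+i\nu)W-bf(W)+as_1R_0 .
\]
For $s_1=0$ this planar system has the hyperbolic limit cycle $R_1e^{-i\varpi_0t}$, where $R_1^p=\lambda/(3\kappa)$ and $\varpi_0=-2\nu/3$. The field is smooth near the cycle. For small $s_1>0$, the cycle therefore persists as a hyperbolic cycle
\[
W=\sum_{k\in\mathbb Z}c_ke^{-ik\varpi t}=e^{-i\varpi t}(R_1+\zeta(t)),\qquad |\varpi-\varpi_0|+\|\zeta\|_\infty=O(s_1).
\]
Since $a/3+i\nu+i\varpi_0=bR_1^p$, we have
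\[
\dot\zeta=-2h\re\zeta+as_1R_0e^{i\varpi t}+i(\varpi-\varpi_0)R_1+O(s_1^2),\qquad h=\tfrac p2bR_1^p .
\]
Comparing the coefficients of $e^{\pm i\varpi t}$ gives
\[
i\varpi c_0=-h(c_0+\bar c_2)+as_1R_0+O(s_1^2),\qquad -i\varpi c_2=-h(c_2+\bar c_0)+O(s_1^2).
\]
If $c_2=0$, the second relation gives $c_0=O(s_1^2)$, which contradicts the first. So $c_2\ne0$ for small $s_1$.

The frequencies of $w_1$ are $\omega_k=\nu+k\varpi$, and $\omega_2\to-\nu/3>0$ as $s_1\to0$. Fix a small $s_1$ and put $\omega=\omega_2$ and $T=2\pi/\varpi$. Then $w=(w_0,w_1)$ is a $(T,\omega T)$-orbit. It is regular, for the following reason. The sum in the definition of regularity projects onto the first coordinate, because $w_0$ is regular. It contains $\dot w(0)+i\nu w(0)=(0,\dot W(0))$, as well as $\{0\}\times\Ran(\mathcal M_1-I)$, where $\mathcal M_1$ is the monodromy of $W$. These span $\{0\}\times\C$ because the cycle is hyperbolic.

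It remains to filter out the other frequencies. For $j\ge2$ take $E_j=E_*:=\omega/\alpha>0$. With $w_j=s_j\chi$, equation \eqref{chain} reads
\[
\dot\chi=-aE_*\chi+aw_{j-1}-bs_j^pf(\chi).
\]
For small $s_j$ it has a $(T,\omega T)$-solution whose monodromy is a strict contraction, so extension applies. As $s_j\to0$, this solution converges uniformly to $\mathcal Rw_{j-1}$. Here $\mathcal R$ is convolution with $ae^{-aE_*t}1_{t>0}$, and it multiplies $e^{-i\omega_kt}$ by $a/(aE_*-i\omega_k)$.

The quantity
\[
|aE_*-i\omega_k|^2=\lambda^2E_*^2+(\omega-\omega_k)^2
\]
is smallest only at $k=2$, and $\sum|c_k|<\infty$. Hence $\mathcal R^{L-1}w_1$, divided by its coefficient of index $2$, tends uniformly to $e^{-i\omega t}$ as $L\to\infty$. Choose $L$ large, and then choose $s_2,\dots,s_L$ small in turn.
\end{proof}

\begin{lem}\label{bistable}
There are a chain and an orbit as in Lemma \ref{signal}, and numbers $E,s>0$, such that
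\[
\dot y=-aEy-bf(y)+asw_L
\]
has two $(T,\omega T)$-solutions $y^\pm$ with $|y^-(t)|<|y^+(t)|$ for all $t$. The monodromy of $y^-$ has both eigenvalues in the open unit disc. That of $y^+$ has real eigenvalues $\rho>1>\rho'>0$.
\end{lem}

\begin{proof}
Consider first
\begin{equation}\label{kerr}
\dot Y=i\omega Y-bf(Y)+B_0,\qquad B_0>0 .
\end{equation}
Its equilibria correspond, through $r=|Y|^p$, to the positive roots of
\[
\psi(r):=r^{2/p}|br-i\omega|^2=B_0^2.
\]
The Jacobian at an equilibrium has trace $-(p+2)\kappa r$ and determinant
\[
\mathcal D(r)=\big|i\omega-(1+\tfrac p2)br\big|^2-\tfrac{p^2}4|b|^2r^2=(p+1)|b|^2r^2-(p+2)\beta\omega r+\omega^2 .
\]
Moreover, $\psi'(r)=\frac2pr^{2/p-1}\mathcal D(r)$.

The discriminant of $\mathcal D$ is $\omega^2(p^2\beta^2-4(p+1)\kappa^2)$, which is positive by \eqref{hyp}. Since $\beta\omega>0$, the polynomial $\mathcal D$ has two positive roots $r_1<r_2$. Choose $r_+\in(r_1,r_2)$ and set $B_0^2=\psi(r_+)$. Then $\psi(r_-)=B_0^2$ for some $r_-\in(0,r_1)$. The equilibrium belonging to $r_+$ is a saddle, and the one belonging to $r_-$ is a sink.

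Rotate the phase of the orbit in Lemma \ref{signal} so that $aA>0$, and put $s=B_0/(aA)$. The equation for $Y=e^{i\omega t}y$ is then a $T$-periodic perturbation of \eqref{kerr} of size $O(E+\varepsilon_0)$, locally in $C^1$ with respect to $Y$. The numbers $T$, $\omega$ and $B_0$ do not depend on $\varepsilon_0$. For small $E$ and $\varepsilon_0$, both hyperbolic equilibria therefore persist as $T$-periodic solutions of the same type.
\end{proof}

We fix this chain, together with $E$ and $s$. Given $N$, let $M=2N+2$ and consider the system
\begin{equation}\label{system}
\begin{aligned}
\dot w_j&=-aE_jw_j-bf(w_j)+as_jw_{j-1}+a\delta s_{j+1}w_{j+1}, &&0\le j\le L,\\
\dot y_k^\pm&=-aEy_k^\pm-bf(y_k^\pm)+asw_L, &&1\le k\le M,\\
\dot d_k&=-\tfrac12aEd_k-bf(d_k), &&1\le k\le N.
\end{aligned}
\end{equation}
Here $s_{L+1}:=s$ and $w_{L+1}:=\frac1{2M}\sum_k(y_k^++y_k^-)$. We call the $y_k^\pm$ \emph{resonators} and the $d_k$ \emph{idle} variables. There are $m=L+1+2M+N$ variables in all.

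\begin{lem}\label{orbit}
There is $\delta_0>0$, independent of $N$, such that for $0<\delta\le\delta_0$ the system \eqref{system} has a regular $(T,\vartheta)$-orbit with
\[
d_k=0,\qquad y_k^\pm=y^\pm\ \text{ for all }k,\qquad |y^-|<|y^+|.
\]
Moreover, the equation
\begin{equation}\label{floquet}
\dot\eta=-aE\eta-bf'(y^+)\eta
\end{equation}
has a nonzero solution with $e^{i\vartheta}\eta(T)=\rho\eta(0)$ for some $\rho>1$.
\end{lem}

\begin{proof}
On the invariant subspace $\{d_k=0,\ y_k^\pm=y^\pm\}$, the system does not depend on $N$. At $\delta=0$ it has a regular orbit, by Lemma \ref{bistable} and extension. This orbit persists for small $\delta$, and so do the stated properties of $y^\pm$ and of their monodromies.

The subspace has a complement that is invariant under the linearized flow. It consists of the idle directions and the resonator perturbations with zero sum in each of the two groups. There the monodromy is a direct sum of copies of $e^{i\vartheta-aET/2}$ and of the monodromies of $y^\pm$. None of these has the eigenvalue $1$, so the orbit is regular in $\C^m$.
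\end{proof}

\subsection{Construction of the domain}
Let $\ell=\pi\sqrt{n/\Lambda}$, so that a cube of side $\ell$ has first eigenvalue $\Lambda$. Assume $\delta\le1/4$. To each variable in \eqref{system} we assign an open box with sides parallel to the axes and with first eigenvalue $\Lambda$. All boxes have the factor $(-\ell/2,\ell/2)^{n-2}$ in the variables $x_3,\dots,x_n$.

The idle variables and the resonators get cubes of side $\ell$. The box $D_j$ of $w_j$ has sides $\ell_j'\le\ell\le\ell_j''$ in the $x_1$ and $x_2$ directions, determined by
\[
(\ell_j')^{-2}+(\ell_j'')^{-2}=2\ell^{-2},\qquad |D_j|=2M\delta^{j-L-1}\ell^n .
\]
Place the $N$ idle cubes, followed by $D_0,\dots,D_L$, face to face along the $x_1$-axis and centred on it. Attach the cube of $y_k^\pm$ to the free face of $D_L$ perpendicular to that axis, with its centre at $x_2=\pm2k\ell$. These cubes fit, because $\ell_L''\ge8M\ell$. The configuration is symmetric under $x_2\mapsto-x_2$.

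From now on, $D_j$ denotes any of the $m$ boxes, and $\phi_j$ is its positive normalized ground state, extended by zero. We have
\[
G_j:=\int\phi_j^{p+2}=c(n,p)|D_j|^{-p/2}.
\]
Define a real symmetric $m\times m$ matrix $H$ as follows. Its diagonal entries are $E_j$ on the chain, $E$ on the resonators, and $E/2$ on the idle variables. The entry joining $w_{j-1}$ and $w_j$ is $-s_j\sqrt\delta$. The entry joining $w_L$ and a resonator is $-s\sqrt{\delta/(2M)}$. All other entries vanish.

Multiplying the variable of $D_j$ by $G_j^{-1/p}$, which is proportional to $|D_j|^{1/2}$, turns \eqref{system} into
\begin{equation}\label{lattice}
\dot X_j=-a(HX)_j-bG_jf(X_j).
\end{equation}
Let $X^*$ be the orbit of \eqref{lattice} given by Lemma \ref{orbit}.

The off-diagonal part of $H$ has norm $O(\sqrt\delta)$, uniformly in $N$. We can therefore fix $\delta$, independently of $N$ and $\gamma$, so that $H$ is invertible and has as many negative eigenvalues as there are negative $E_j$. Then
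\begin{equation}\label{volume}
\sum_j|D_j|\le C(n,p,a,b)\,N\gamma^{-n/2}.
\end{equation}
In the rest of the paper $N$ and $\gamma$ are fixed, constants may depend on them, and $o(1)$ refers to $\epsilon\to0$.

\begin{lem}\label{domain}
For small $\epsilon>0$ there are smooth connected domains $\Omega_\epsilon$, contained in a fixed ball and symmetric under $x_2\mapsto-x_2$, such that
\[
|\Omega_\epsilon|\le2\sum_j|D_j|,\qquad\lambda_{m+1}(\Omega_\epsilon)\ge\Lambda+c
\]
for some $c>0$. The span of the first $m$ eigenfunctions has a real orthonormal basis $\phi_j^\epsilon$ with
\[
\phi_j^\epsilon\to\phi_j\ \text{ in }L^2(\R^n),\qquad \epsilon^{-1}\big((-\Delta-\Lambda)\phi_j^\epsilon,\phi_k^\epsilon\big)\to H_{jk}.
\]
\end{lem}

\begin{proof}
All functions in this proof are real. We write
\[
\hh(\chi,\eta)=\int(\nabla\chi\cdot\nabla\eta-\Lambda\chi\eta).
\]

\emph{A single window.} Let $\Sigma=\{x_1=0,\ |x'|\ge1\}$, and let $\mathcal X$ be the completion of $C_c^\infty(\R^n\setminus\Sigma)$ in the norm $\|\nabla\cdot\|$. By the trace and Poincar\'e inequalities on the ball $B_2$, the functional $\eta\mapsto\int_{|x'|<1}\eta(0,x')\,dx'$ is bounded on $\mathcal X$. Let $Z$ be its Riesz representative, and put $\tau=\|\nabla Z\|^2>0$. By density, we can choose $Z^{(r)}\in C_c^\infty(B_{r^{-1/2}}\setminus\Sigma)$ with $Z^{(r)}\to Z$ in $\mathcal X$ as $r\to0$.

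\emph{Opening the windows.} For each pair $e=\{j,k\}$ of touching boxes, let $x_e$ be the centre of their common wall. Put
\[
g_{je}=|\nabla\phi_j(x_e)|>0,\qquad t_e=-\frac{H_{jk}}{g_{je}g_{ke}}\ge0,\qquad \theta_j=H_{jj}+\sum_{e\ni j}t_eg_{je}^2,
\]
where the gradient is taken from inside $D_j$.

Change the $x_2$-length of $D_j$ by $O(\epsilon)$, keeping its centre, so that its first eigenvalue becomes $\Lambda+\epsilon\theta_j$. Call the new ground state $\psi_j$. In each common wall, open a disc $W_e$ with centre $x_e$ and radius $r_e$, where
\[
\tau r_e^n=\epsilon(t_e+\epsilon).
\]
The boxes and the discs together form a connected symmetric open set $O_\epsilon$.

Let $\zeta_e(x)=r_eZ^{(r_e)}((x-x_e)/r_e)$, which belongs to $H_0^1(O_\epsilon)$. It is supported in a ball of radius $r_e^{1/2}$. Scaling and Poincar\'e's inequality give
\[
\|\nabla\zeta_e\|=O(\sqrt\epsilon),\qquad\|\zeta_e\|=o(\sqrt\epsilon),\qquad\int_{W_e}\zeta_e=\epsilon t_e+o(\epsilon).
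\]
For $\eta\in H_0^1(O_\epsilon)$ we also have
\begin{equation}\label{window}
\int_{W_e}|\eta|\le C\sqrt\epsilon\,\|\eta\|_{H^1},\qquad \hh(\zeta_e,\eta)=\int_{W_e}\eta+o(\sqrt\epsilon)\|\eta\|_{H^1}.
\end{equation}
To see this, multiply $\eta$ by a fixed cutoff equal to $1$ near $x_e$, rescale, and use the definition of $Z$.

\emph{Approximate eigenfunctions.} Green's formula gives
\begin{equation}\label{green}
\hh(\psi_j,\eta)=\epsilon\theta_j(\psi_j,\eta)-\sum_{e\ni j}\int_{W_e}|\partial_1\psi_j|\,\eta ,
\end{equation}
and $|\partial_1\psi_j|=g_{je}+o(1)$ on $W_e$. Set $\chi_j=\psi_j+\sum_{e\ni j}g_{je}\zeta_e$. By \eqref{window} and \eqref{green},
\begin{equation}\label{quasi1}
\hh(\chi_j,\eta)=o(\sqrt\epsilon)\|\eta\|_{H^1}.
\end{equation}
In particular, $\hh(\chi_j,\zeta_e)=o(\epsilon)$. Applying \eqref{green} to $\hh(\psi_k,\chi_j)$, we find
\begin{equation}\label{quasi2}
\hh(\chi_j,\chi_k)=\epsilon\Big(\theta_j\delta_{jk}-\sum_{e\ni j,k}t_eg_{je}g_{ke}\Big)+o(\epsilon)=\epsilon H_{jk}+o(\epsilon).
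\end{equation}

\emph{The gap.} A weak $H^1$ limit of functions in $H_0^1(O_\epsilon)$ vanishes outside the boxes and has zero trace on their common walls. It therefore belongs to $H_0^1(\bigcup D_j)$. Apply this to the first $m+1$ eigenfunctions of $O_\epsilon$. Rellich's theorem and the min-max principle give
\[
\liminf_{\epsilon\to0}\lambda_{m+1}(O_\epsilon)\ge\min_j\lambda_2(D_j)>\Lambda .
\]

\emph{Smoothing.} Replace each $\chi_j$ by a function in $C_c^\infty(O_\epsilon)$ within $\epsilon^2$ of it in $H^1$. Estimates \eqref{quasi1} and \eqref{quasi2} are unaffected. Let $\Omega_\epsilon\subset O_\epsilon$ be a smooth connected symmetric domain containing the supports of these functions. A component of a regular superlevel set of a suitable even function in $C_c^\infty(O_\epsilon)$ will do. The gap persists by domain monotonicity.

Let $P$ be the projection onto the first $m$ eigenfunctions of $\Omega_\epsilon$, and let $Q=I-P$. The gap and \eqref{quasi1} give
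\[
c\|Q\chi_j\|_{H^1}^2\le\hh(Q\chi_j,Q\chi_j)=\hh(\chi_j,Q\chi_j)=o(\sqrt\epsilon)\|Q\chi_j\|_{H^1}.
\]
Hence $\|Q\chi_j\|_{H^1}=o(\sqrt\epsilon)$. It follows that $P\chi_j\to\phi_j$ in $L^2$ and $\hh(P\chi_j,P\chi_k)=\epsilon H_{jk}+o(\epsilon)$. Orthonormalizing the $P\chi_j$ completes the proof.
\end{proof}

\subsection{Construction of the target}
On $\Omega_\epsilon$, put $A_\epsilon=\epsilon^{-1}(-\Delta-\Lambda)$. The substitution
\begin{equation}\label{rescale}
v(t)=\epsilon^{1/p}e^{-i\alpha\Lambda t}V(\epsilon t)
\end{equation}
turns \eqref{free} into
\begin{equation}\label{slow}
V_t=-aA_\epsilon V-bf(V).
\end{equation}

\begin{lem}\label{target}
For small $\epsilon$, equation \eqref{slow} has a solution $V_\epsilon$ with
\[
e^{i\vartheta_\epsilon}V_\epsilon(t+T_\epsilon)=V_\epsilon(t),\qquad(T_\epsilon,\vartheta_\epsilon)\to(T,\vartheta).
\]
It is bounded in $L^\infty$ uniformly in $t$ and $\epsilon$. Moreover, $V_\epsilon(t)\to\sum_jX_j^*(t)\phi_j$ in $L^2(\R^n)$, uniformly for $0\le t\le T+1$.
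\end{lem}

\begin{proof}
By \eqref{gauss}, the $\phi_j^\epsilon$ are uniformly bounded in $L^\infty$. So they converge to $\phi_j$ in every $L^r$ with $r<\infty$, and $P$ and $Q$ are uniformly bounded on $L^\infty$. Furthermore,
\begin{equation}\label{fast}
\|e^{-taA_\epsilon}Q\|_{L^\infty\to L^\infty}\le Ce^{-ct/\epsilon}.
\end{equation}
For $t\le\epsilon$ this follows from \eqref{gauss}. For $t>\epsilon$, use the spectral gap in $L^2$ on $[0,t-\epsilon]$, and then \eqref{gauss} from $L^2$ to $L^\infty$ on the remaining interval.

Write $V=\sum_jX_j\phi_j^\epsilon+q$ with $q=QV$. Take $X(0)$ in a fixed compact neighbourhood of $X^*(0)$, and $\|q(0)\|_\infty\le\sqrt\epsilon$. As long as $\|V\|_\infty\le K$, Duhamel's formula and \eqref{fast} give
\begin{equation}\label{qbound}
\|q(t)\|_\infty\le C\sqrt\epsilon\,e^{-ct/\epsilon}+C_K\epsilon .
\end{equation}
The $\phi_j$ have disjoint supports, so $(f(V),\phi_j^\epsilon)=G_jf(X_j)+o(1)$. Thus $X$ solves \eqref{lattice} up to an error $o(1)$.

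Let $\Phi_t$ be the flow of \eqref{lattice}, which is global forward in time because $\kappa>0$. Gronwall's inequality gives
\begin{equation}\label{track}
X(t)=\Phi_t(X(0))+o(1).
\end{equation}
Choose $K$ larger than the bound on $\|V\|_\infty$ that \eqref{qbound} and \eqref{track} provide for $t\le T+1$. By continuity, for small $\epsilon$ the solution exists on $[0,T+1]$, and both estimates hold there uniformly in the data.

Since $X^*$ is regular, there is a continuous map $\xi\mapsto(X_\xi,\vartheta_\xi,T_\xi)$, defined on a small ball $|\xi|\le r_0$ of $\C^m$ and equal to $(X^*(0),\vartheta,T)$ at $0$, such that
\[
e^{i\vartheta_\xi}\Phi_{T_\xi}(X_\xi)-X_\xi=\xi .
\]
We may assume $T/2\le T_\xi\le T+1$. For $|\xi|\le r_0$ and $q_0\in QC_0$ with $\|q_0\|_\infty\le\sqrt\epsilon$, solve \eqref{slow} with $X(0)=X_\xi$ and $q(0)=q_0$. Define
\[
(\xi,q_0)\mapsto\Big(e^{i\vartheta_\xi}\big[\Phi_{T_\xi}(X_\xi)-X(T_\xi)\big],\ e^{i\vartheta_\xi}q(T_\xi)\Big).
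\]
By \eqref{track} and \eqref{qbound}, the first component is $o(1)$ and the second is $O(\epsilon)$. So this continuous map sends its closed convex domain into itself. It is compact by parabolic smoothing, and Schauder's theorem gives a fixed point.

At the fixed point, $e^{i\vartheta_\xi}V(T_\xi)=V(0)$ and $\xi=o(1)$. Phase invariance extends $V$ to all times, and the remaining assertions follow from \eqref{qbound} and \eqref{track}.
\end{proof}

We take $\Omega=\Omega_\epsilon$ with $\epsilon$ small. Define $v$ from $V_\epsilon$ by \eqref{rescale}, and let $\tilde v$ be its reflection under $x_2\mapsto-x_2$.

\subsection{Proof of (a) and (b)}
Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $H$. By Lemma \ref{domain},
\[
\lambda_k=\Lambda+\epsilon(\mu_k+o(1))\quad(k\le m),\qquad\lambda_{m+1}\ge\Lambda+c.
\]
Since $H$ is invertible, $N_0$ is the number of its negative eigenvalues. This is one if $\nu>0$ and two if $\nu<0$. Together with \eqref{volume}, this proves (a).

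Since $|y^-|<|y^+|$, the function $\sum X_j^*(t)\phi_j$ stays at a positive distance from its reflection. Lemma \ref{target} then gives $\inf_t\|v-\tilde v\|>0$.

It remains to show that the first $N$ eigenfunctions are even in $x_2$, since $v-\tilde v$ is odd. The idle variables give $H$ the eigenvalue $E/2$ with multiplicity at least $N$. Hence $\mu_N\le E/2$.

Suppose that, along a sequence $\epsilon\to0$, the eigenspace of some $\lambda_k$ with $k\le N$ contains an odd function of norm one. Along a subsequence, these functions converge to an odd function $\sum X_j\phi_j\neq0$ with $HX=\mu_kX$. Oddness forces $X$ to be supported on the resonators and to have zero sum. But then $HX=EX$, which contradicts $\mu_k\le E/2$. The eigenspaces are invariant under the reflection, so they consist of even functions. This proves (b).

\subsection{Proof of (c)}
In the variables \eqref{rescale}, the linearization of \eqref{closed} at the target is
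\begin{equation}\label{linear}
z_t=\mathcal L_\epsilon(t)z:=-aA_\epsilon z-\epsilon^{-1}Fz-bf'(V_\epsilon)z .
\end{equation}
Let $\mathcal T_\epsilon z(0)=e^{i\vartheta_\epsilon}z(T_\epsilon)$. This is a compact operator on $L^2(\Omega_\epsilon)$, which we regard as a real Hilbert space. Lemmas \ref{domain} and \ref{target} and the dissipativity of $F$ give
\begin{equation}\label{form}
\re(\mathcal L_\epsilon z,z)\le C\|z\|^2-c\epsilon^{-1}\|Qz\|^2 .
\end{equation}
In particular, $\|\mathcal T_\epsilon\|\le C$. This estimate, and all those in Steps 1 and 2, are uniform in $F$.

\emph{Step 1: $\mathcal T_\epsilon$ is close to an operator of bounded rank.} The range of $P$ has real dimension $2m$. So any $2m+1$ real-orthonormal vectors $e_i$ satisfy $\sum\|Qe_i\|^2\ge1$.

The logarithmic derivative of the volume spanned by solutions of \eqref{linear} is $\sum\re(\mathcal L_\epsilon e_i,e_i)$, where the $e_i$ form an orthonormal basis of their span \cite[Chapter V]{Te}. By \eqref{form}, $\mathcal T_\epsilon$ multiplies $(2m+1)$-dimensional volumes by at most $Ce^{-c/\epsilon}$. Its $(2m+1)$-st singular value therefore tends to zero. Hence
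\[
\|\mathcal T_\epsilon-R_\epsilon\|=o(1)
\]
for some operator $R_\epsilon$ of real rank at most $2m$.

\emph{Step 2: an unstable direction that the controller does not see.} Let $\phi_{k,+}^\epsilon$ be the basis functions belonging to the resonators $y_k^+$. Since $M>2N+1$, there is a unit vector $\xi\in\R^M$ such that
\[
\sum_k\xi_k=0,\qquad \varphi:=\sum_k\xi_k\phi_{k,+}^\epsilon\ \text{ is orthogonal to }h_1,\dots,h_N.
\]
Then $F\varphi=0$. Also $A_\epsilon\varphi=E\varphi+o(1)$ in $L^2$, because $H$ acts as $E$ on resonator vectors with zero sum.

Let $\eta$ be the solution of \eqref{floquet} from Lemma \ref{orbit}. On the cube $D_j$ of any $y_k^+$, the limit of $V_\epsilon$ is $G_j^{-1/p}y^+\phi_j$. Homogeneity gives
\[
\big(f'(G_j^{-1/p}y^+\phi_j)[\eta\phi_j],\phi_j\big)=f'(y^+)\eta .
\]
Hence $P\big(f'(V_\epsilon)[\eta\varphi]\big)=(f'(y^+)\eta)\varphi+o(1)$. So $\eta(t)\varphi$ solves \eqref{linear} on $[0,T+1]$ up to a remainder $\mathcal E$ with $\|\mathcal E\|\le C$ and $\|P\mathcal E\|=o(1)$.

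Let $z$ solve \eqref{linear} with $z(0)=\eta(0)\varphi$, and put $\tilde z=z-\eta\varphi$. We use \eqref{form} and absorb $(Q\mathcal E,Q\tilde z)$ in its last term, which gives
\[
\frac d{dt}\|\tilde z\|^2\le C\|\tilde z\|^2+\|P\mathcal E\|^2+C\epsilon .
\]
Thus $\tilde z=o(1)$ on $[0,T+1]$, and
\begin{equation}\label{almost}
\|(\mathcal T_\epsilon-\rho)\,\eta(0)\varphi\|=o(1),\qquad\|\eta(0)\varphi\|=|\eta(0)|>0 .
\end{equation}

\emph{Step 3: for small $\epsilon$ and every $F$, the spectral radius of $\mathcal T_\epsilon$ exceeds one.} Suppose this fails along a sequence $\epsilon\to0$, with controllers $F_\epsilon$. Identify each real Hilbert space $L^2(\Omega_\epsilon)$ isometrically with $\ell^2$, in such a way that $\Ran R_\epsilon+\Ran R_\epsilon^*$ lies in the first $4m$ coordinates. The $R_\epsilon$ become a bounded sequence of $4m\times4m$ matrices. Along a subsequence, $\mathcal T_\epsilon$ therefore converges in norm to an operator $R$ of finite rank.

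By \eqref{almost}, $R-\rho$ is not invertible. So $\rho$ is an isolated eigenvalue of $R$. After complexification, take a small circle around $\rho$ that lies outside the closed unit disc. The Riesz projection of $R$ for this circle is nonzero, and it is the norm limit of the Riesz projections of $\mathcal T_\epsilon$. These vanish by assumption, which is a contradiction.

\emph{Step 4: nonlinear instability.} Fix such an $\epsilon$ and any $F$. By \eqref{gauss} and the usual bootstrap, $\mathcal T_\epsilon$ maps $L^2$ boundedly into $C_0$. Its spectral radius on $C_0$ therefore also exceeds one.

Let $U$ be the rescaled solution of \eqref{closed} with $U(0)=V_\epsilon(0)+z_0$, and put
\[
\mathcal N(z_0)=e^{i\vartheta_\epsilon}(U-V_\epsilon)(T_\epsilon).
\]
By phase invariance, the iterates of $\mathcal N$ are $z_j=e^{ij\vartheta_\epsilon}(U-V_\epsilon)(jT_\epsilon)$. Since $f'$ is locally H\"older continuous with exponent $\min\{p,1\}$,
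\[
\mathcal N(z_0)=\mathcal T_\epsilon z_0+O\big(\|z_0\|_\infty^{1+\min\{p,1\}}\big)\quad\text{in }C_0 .
\]
By \cite[Theorem 5.1.5]{He}, a continuous map with such an expansion, whose linear part has spectral radius greater than one, has an unstable fixed point at $0$. Thus there is $r_1>0$, which we may take small, such that arbitrarily small $z_0$ have an iterate with $\|z_j\|_\infty\ge r_1$.

Take the first such $j$. During the preceding period, $U-V_\epsilon$ is bounded by $Cr_1$ and solves a linear equation with bounded coefficients. The same smoothing estimate gives
\[
r_1\le\|z_j\|_\infty\le C\|z_{j-1}\|.
\]
Undoing \eqref{rescale} proves (c), and completes the proof of Theorem \ref{lower}.\qed

\end{document}
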